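# Global Optimality for Every Low-Entropy Prior: Invex Restoration from Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-convex regularizers can describe a prior exactly, but they usually create spurious critical points. We prove that this can be avoided for Gaussian measurements. Let $T\subset\mathbb R^n$ be any closed set whose normalized secants are covered by $e^H$ balls of radius $n^{-60}$, where $H\ge\log n$. We construct a nonnegative regularizer $g$ with Lipschitz gradient that vanishes exactly on $T$ and does not depend on the sensing matrix or the data. If $A$ is Gaussian with $m$ rows and $C_0H\le m\le n/2$, then with high probability $\frac12\|Ax-y\|_2^2+g(x)$ has exactly one critical point *for every* $y$. This point recovers each signal of $T$ from noiseless data and is Lipschitz in $y$ with an absolute constant. Thus $O(k\log n)$ measurements suffice for signals with $k$ jumps and for polynomial models of bounded degree with $k$ parameters. On one prior $O(\log n)$ measurements suffice, while every convex regularizer chosen independently of $A$ fails with probability at least $1/2$ whenever $m\le n/2$. We make no claim that $g$ can be evaluated efficiently.

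## 1 Introduction

Restoration methods estimate $x\in\mathbb R^n$ from data $y=Ax+e\in\mathbb R^m$, typically with $m<n$, by solving
$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad F(x)=f(Ax-y)+g(x).\tag{1}$$
The fidelity $f$ accounts for the noise, and the regularizer $g$ describes a set $T$ of plausible signals. One would like $g$ to single out $T$, and one would like every critical point of $F$ to be a global minimizer. Convexity gives the second property, but a nonnegative convex function that vanishes on $T$ also vanishes on its convex hull.

Pinilla et al. (2022) and Pinilla & Thiyagalingam (2024) proposed to reconcile these aims through *invexity* (Hanson, 1981). The latter work gives a family of separable invex functions that is closed under summation. Its members are all minimized at the origin, however, whereas the two terms of (1) have different centers. For instance, $\log(1+x^2)$ belongs to the family, but $\log(1+(x-4)^2)+\log(1+x^2)$ has the non-minimizing critical point $x=2$. The motivating question therefore remains: for which priors can one choose $g$ so that the whole of (1) is invex, whatever the data?

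Table 1 lists the closest results known to us. Convex regularizers are well understood for many priors (Chandrasekaran et al., 2012; Traonmilin et al., 2024). For general priors, stable decoders and projection algorithms exist under embedding conditions (Blumensath, 2011; Bourrier et al., 2014). These results bound the error, but they do not provide an objective with a unique critical point.

**Table 1:** Guarantees for restoration programs.

| Reference | Prior | Guarantee |
|---|---|---|
| Chandrasekaran et al. (2012) | atomic models | convex for all $y$, with convex $g$ |
| Selesnick (2017) | sparse | convex for all $y$, with $g$ built from $A$ |
| Loh & Wainwright (2015) | sparse | critical points lie near the signal |
| Carlsson et al. (2020) | sparse | oracle solution is the global minimizer for small noise |
| Hand & Voroninski (2018) | random expansive networks | descent outside two small neighborhoods |
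| **This work** | any closed set of secant entropy $O(m)$ | one critical point for all $y$, with $g$ independent of the Gaussian matrix $A$ |

Our contributions are the following.

- For every prior of low secant entropy, we construct a regularizer that vanishes exactly on the prior. With high probability over a Gaussian matrix, it makes (1) invex for all data and all $C^2$ fidelities with $\nabla^2f\succeq I$.
- We obtain uniform stable recovery for sparse, gradient-sparse, low-rank and generative priors. Standard descent methods reach the global minimizer from every starting point.
- We exhibit a prior on which these invex programs need exponentially fewer Gaussian measurements than any convex regularizer chosen independently of $A$.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $B$ for its unit ball, and $\xi$ for a standard Gaussian vector in $\mathbb R^n$. The Gaussian width of $U$ is $w(U)=\mathbb E\sup_{h\in U}\langle\xi,h\rangle$. Gaussian smoothing is $\mathsf P_t\phi(v)=\mathbb E\phi(v+\sqrt t\,\xi)$, and $\Delta$ is the Laplacian. The matrix $G\in\mathbb R^{m\times n}$ has independent $N(0,1)$ entries, and $A=G/\sqrt m$. The letters $C,c$ denote positive absolute constants that may change between lines.

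**Definition 1.** A differentiable function is *invex* if each of its critical points is a global minimizer.

**Theorem 1** (Courant's mountain pass theorem; Struwe, 2008, Theorem II.1.1). A coercive $C^1$ function on a Euclidean space with two strict local minimizers has a critical point that is not a local minimizer.

We use Gaussian concentration and isoperimetry, Dudley's inequality, and two further standard facts (Vershynin, 2018). The first follows by polarization from the matrix deviation inequality of Liaw et al. (2017).

**(G1)** Let $0<\theta\le1$ and $U=-U\subset2B$, with $w(U)\le C\theta\sqrt m$. With probability at least $1-2e^{-\theta^2m}$, all $h,h'\in U$ satisfy $|\langle Ah,Ah'\rangle-\langle h,h'\rangle|\le C'\theta$.

**(G2)** If $m\le n/2$, then with probability at least $1-2e^{-cn}$, all unit vectors $u$ satisfy $\sqrt n/5\le|G^\top u|\le2\sqrt n$.

## 3 Invex Programs for Arbitrary Signal Sets

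We measure a prior by the covering number of its secants, as is customary for linear embeddings (Puy et al., 2017).

**Definition 2** (Secant entropy). A nonempty closed set $T\subset\mathbb R^n$ has *secant entropy at most $H$* if $H\ge\log n$ and
$$\{(z-z')/|z-z'|:\ z,z'\in T,\ z\ne z'\}$$
can be covered by at most $e^H$ closed balls of radius $n^{-60}$.

**Theorem 2.** There is an absolute constant $C_0$ with the following property. Let $T$ have secant entropy at most $H$, with $C_0H\le n/2$. There is a function $g:\mathbb R^n\to[0,\infty)$, depending only on $T$ and $H$, that has Lipschitz gradient and vanishes exactly on $T$. For every $m$ with $C_0H\le m\le n/2$, the following statements hold together with probability at least $1-Ce^{-cm}$.

1. For every $y\in\mathbb R^m$ and every $f\in C^2(\mathbb R^m)$ with $\nabla^2f\succeq I$, the objective (1) is coercive and has exactly one critical point. In particular, it is invex.
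2. For every $y$, the restriction of $g$ to $\{x:Ax=y\}$ is coercive and has exactly one critical point.
3. For $f=\frac12|\cdot|^2$, the critical point $\hat x(y)$ satisfies
$$\hat x(Az)=z\quad(z\in T),\qquad|\hat x(y)-\hat x(y')|\le C|y-y'|\quad(y,y'\in\mathbb R^m).$$

There is no assumption on the noise, and $T$ may be unbounded, disconnected or fractal. Taking $f=|\cdot|^2/(2\lambda)$ covers every regularization weight $\lambda\in(0,1]$. Appendix C derives the theorem from the two results below.

### 3.1 The Regularizer

Let $\delta(v)=\operatorname{dist}(v,T)$, let $\mathcal C$ be the closure of $[0,\infty)\cdot(T-T)$, and let $Q$ be the power of two in $[n^8,2n^8)$. Definition 2 provides a symmetric set $\mathcal N$, with $\log|\mathcal N|\le CH$, that comes within $1/Q$ of every point of $\mathcal C\cap Q^6B$. Put $\mathcal N_3=\mathcal N+\mathcal N+\mathcal N$ and
$$K=\operatorname{conv}\Big((B\cap\tfrac12\mathcal N_3)\cup\sqrt{H/n}\,B\Big).$$
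Let $\|\cdot\|_K$ be the norm with unit ball $K$, and $\|\cdot\|_*$ its dual. Then
$$\sqrt{H/n}\,|h|\le\|h\|_*\le|h|\le\|h\|_K\le\sqrt{n/H}\,|h|,\qquad\mathbb E\|\xi\|_*^2\le CH.\tag{2}$$

**Enlarging the prior.** The set $T$ may have too many local shapes for a union bound. However, $T\subset z+\mathcal C$ for every $z\in T$, so we can replace it locally by translates of one cone.

For $\omega\in\{0,\dots,Q-1\}$ and $j\in\mathbb Z$, partition $\mathbb R^n$ into the cubes $Q^{j+4}(\frac\omega Q\mathbf 1+k+[0,1)^n)$, $k\in\mathbb Z^n$. For each cube, fix a point of $T$ nearest to its center. Let $c_j^\omega(p)$ be the point fixed for the cube containing $p$, and set
$$d_\omega(p)=\max\Big\{\frac{\delta(p)}Q,\ \sup_{j\in\mathbb Z}\min\Big\{\big(n\operatorname{dist}(p,c^\omega_j(p)+\mathcal C)-Q^j\big)_+,\ Q^{j+1}\Big\}\Big\}.\tag{3}$$
Note that $d_\omega\le n\delta$. We write $\mathbb E_\omega$ for the average over $\omega$.

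**One potential for each scale.** For $d:\mathbb R^n\to[0,\infty)$ and $\rho\ge0$, define a double envelope in the manner of Lasry & Lions (1986):
$$\begin{aligned}e_\rho(v')&=\inf_{p\in\mathbb R^n,\,k\in K}\Big\{\tfrac14|v'-p-\rho k|^2+d(p)^2-\rho\,d(p)\Big\},\\ \phi_\rho(v)&=\tfrac12|v|^2-\max_{v'}\Big\{e_\rho(v')-\tfrac12|v-v'|^2\Big\}.\end{aligned}\tag{4}$$
The function $\psi=\frac14|\cdot|^2-e_\rho$ is finite and convex, and $\phi_\rho(v)=\min_{v'}\{\psi(v')+|v-v'/2|^2\}$. Hence $\phi_\rho$ is convex with $2$-Lipschitz gradient, and the optimal $v'$ satisfies
$$\nabla\phi_\rho(v)=2v-v'\in2\,\partial\psi(v').\tag{5}$$
By the same argument, $E(v)=\max_{v'}\{\frac14\delta(v')^2-\frac12|v-v'|^2\}$ has $1$-Lipschitz gradient. It satisfies $\frac14\delta^2\le E\le\frac12\delta^2$.

Write $\phi^\omega_\rho$ for (4) with $d=d_\omega$. For constants $\Lambda,C_1\ge1$, put $\sigma=\Lambda\sqrt{H/n}$. For $\rho\in2^{\mathbb Z}$ define
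$$\bar\phi^\omega_\rho=\int_2^3\mathsf P_{\zeta\rho^2/H}\,\phi^\omega_\rho\,d\zeta,\qquad E_\rho=\sigma^2\mathsf P_{\rho^2/n}E,$$
$$\Psi_\rho=\mathbb E_\omega\bar\phi^\omega_\rho+\rho\sqrt{\rho^2+E_\rho}-E_\rho-C_1\rho^2.$$

**Selecting the scale.** Put $\Psi(v)=\frac12|v|^2$ on $T$. Off $T$, let $\Psi(v)$ be the smooth maximum determined by
$$\sum_{\rho\in2^{\mathbb Z}}\Big(\frac{\Psi_\rho(v)-\Psi(v)}{\rho^2}\Big)_+^3=1.\tag{6}$$
Finally, with $\Theta^*$ denoting the convex conjugate, set
$$\Theta=(1-3\sigma^2)\Psi+\tfrac32\sigma^2|\cdot|^2,\qquad g=\Theta^*-\tfrac12|\cdot|^2.\tag{7}$$
This is the usual passage from the gradient of a convex potential to a possibly non-convex penalty (Gribonval & Nikolova, 2020).

The constants $C_1$, $\Lambda$ and $C_0$ are chosen large, in that order. Since $n\ge2C_0H$, we may assume that $n$ is large and $\sigma^2\le1/6$.

**Theorem 3.** Under the hypotheses of Theorem 2, $\Theta$ is well defined and $\sigma^2$-strongly convex. Its gradient $\eta$ is $C$-Lipschitz and satisfies
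$$\|\eta(v)-z\|_K\le C\Lambda^2\|v-z\|_*\qquad(v\in\mathbb R^n,\ z\in T).\tag{8}$$
The function $g$ has Lipschitz gradient, is $C^2$ off $T$, vanishes on $T$, and satisfies $g\ge c\sigma^2\delta^2$.

The proof is in Appendix A.

### 3.2 Curvature at Critical Points

At a critical point of (1), the vector $\nabla g(x)$ lies in the row space of $A$. We need positive curvature only at such points, which is why we aim for invexity and not for convexity.

**Theorem 4.** Under the hypotheses of Theorem 2, with probability at least $1-Ce^{-cm}$, every $x\notin T$ with $\nabla g(x)\in\operatorname{range}(A^\top)$ satisfies
$$A^\top A+\nabla^2g(x)\succeq cI.$$

The difficulty is that these points depend on $A$. The construction ensures that the smoothing noise at such a point is much larger than $\nabla g(x)$. We can then regard part of that noise as a perturbation of the matrix, which removes most of the dependence. The proof is in Appendix B.

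## 4 Applications

The results of this section and the next are proved in Appendix D.

### 4.1 Compressive Restoration

**Corollary 1.** Let $k\ge1$ and $q\ge 1$.

1. A union of $N$ affine subspaces of dimension at most $k$ has secant entropy at most $C(k\log n+\log N)$.
2. The closure of the image of a polynomial map $\mathbb R^k\to\mathbb R^n$ of degree at most $q$ has secant entropy at most $Ck\log(nq)$.

The same bounds hold for nonempty closed subsets.

Table 2 lists some consequences. The network entry uses the count of linear regions in Bora et al. (2017). Injectivity on a $k$-dimensional manifold requires $m\ge k$, so for a polynomial model of dimension comparable to $k$ the number of measurements is optimal up to the logarithm.

**Table 2:** Measurements that suffice in Theorem 2, provided $m\le n/2$.

| Prior in $\mathbb R^n$ | Order of $m$ |
|---|---|
| $k$-sparse in any dictionary with $p$ atoms | $k\log(np)$ |
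| $n_1\times n_2$ matrices of rank at most $r$ | $r(n_1+n_2)\log n$ |
| $n_1\times\dots\times n_q$ tensors of border rank at most $r$ | $r(n_1+\dots+n_q)\log(nq)$ |
| range of any ReLU network with $k$ inputs, depth $L$ and width $p$ | $kL\log(np)$ |

### 4.2 Gradient-Sparse Signals

Let $D$ be the difference operator of a connected simple graph on $n$ vertices. The set $\{x:\|Dx\|_0\le k\}$ is a union of at most $n^{2k}$ subspaces of dimension at most $k+1$. Theorem 2 gives a regularizer that charges nothing for up to $k$ jumps, whatever their heights, and whose program is invex with $O(k\log n)$ measurements. By comparison, uniform recovery by total variation on a path needs about $\sqrt{nk}$ Gaussian measurements, up to logarithms (Cai & Xu, 2015).

### 4.3 Gradient and Accelerated Proximal Gradient Methods

**Corollary 2.** On the event of Theorem 2, take $f=\frac12|\cdot|^2$ and any $y$. Gradient descent with step $1/\operatorname{Lip}(\nabla F)$ converges to the global minimizer from every starting point. So does the monotone accelerated proximal gradient method of Li & Lin (2015), with steps smaller than $\|A\|^{-2}$.

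## 5 Comparison with Convex Regularizers

The following example uses a classical orthant argument (see Donoho & Tanner, 2010). It shows that the regularizer in Theorem 2 cannot be replaced by a convex one, even if only exact recovery is required.

**Theorem 5.** The set $T=\{x:\ x_i=\pm2^{-i},\ 1\le i\le n\}$ has secant entropy at most $C\log n$. For every convex $g_0:\mathbb R^n\to\mathbb R\cup\{\infty\}$ there is a signal $z\in T$ with the following property. If $m\le n/2$, then with probability at least $1/2$ there is no fidelity $f$ for which $z$ is the unique minimizer of $f(Ax-Az)+g_0(x)$.

## 6 Discussion, Limitations and Conclusions

For Gaussian measurements, an exact description of the prior is compatible with global optimality for all data. A bound on the entropy of the secants is sufficient.

The result has four limitations.

- Evaluating $g$ involves optimization over sets derived from $T$, and we prove no running-time bound.
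- We treat Gaussian matrices and strongly convex fidelities. Redescending losses such as the Cauchy loss are not covered.
- We cover penalized and equality-constrained programs, but not constraints $|Ax-y|\le\epsilon$. Some restriction is necessary here. If $T$ has two points, Theorem 1 gives a non-minimizing critical point of $g$, and that point is feasible for large $\epsilon$.
- Definition 2 uses polynomial precision, which costs a logarithm in the examples. We do not know whether $H$ can be replaced by the squared Gaussian width of the secants.

## References

T. Blumensath. Sampling and reconstructing signals from a union of linear subspaces. *IEEE Trans. Inf. Theory*, 2011.

A. Bora, A. Jalal, E. Price, A. Dimakis. Compressed sensing using generative models. *ICML*, 2017.

A. Bourrier, M. Davies, T. Peleg, P. Pérez, R. Gribonval. Fundamental performance limits for ideal decoders in high-dimensional linear inverse problems. *IEEE Trans. Inf. Theory*, 2014.

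J.-F. Cai, W. Xu. Guarantees of total variation minimization for signal recovery. *Inf. Inference*, 2015.

M. Carlsson, D. Gerosa, C. Olsson. An unbiased approach to compressed sensing. *Inverse Problems*, 2020.

V. Chandrasekaran, B. Recht, P. Parrilo, A. Willsky. The convex geometry of linear inverse problems. *Found. Comput. Math.*, 2012.

D. Donoho, J. Tanner. Counting the faces of randomly-projected hypercubes and orthants, with applications. *Discrete Comput. Geom.*, 2010.

R. Gribonval, M. Nikolova. A characterization of proximity operators. *J. Math. Imaging Vis.*, 2020.

P. Hand, V. Voroninski. Global guarantees for enforcing deep generative priors by empirical risk. *COLT*, 2018.

M. Hanson. On sufficiency of the Kuhn–Tucker conditions. *J. Math. Anal. Appl.*, 1981.

J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 1986.

J. Lee, A. Naor. Extending Lipschitz functions via random metric partitions. *Invent. Math.*, 2005.

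H. Li, Z. Lin. Accelerated proximal gradient methods for nonconvex programming. *NeurIPS*, 2015.

C. Liaw, A. Mehrabian, Y. Plan, R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. *Geometric Aspects of Functional Analysis*, 2017.

P.-L. Loh, M. Wainwright. Regularized M-estimators with nonconvexity. *JMLR*, 2015.

R. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Relat. Fields*, 2016.

S. Pinilla, T. Mu, N. Bourne, J. Thiyagalingam. Improved imaging by invex regularizers with global optima guarantees. *NeurIPS*, 2022.

S. Pinilla, J. Thiyagalingam. Global optimality for non-linear constrained restoration problems via invexity. *ICLR*, 2024.

R. Pollack, M.-F. Roy. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris*, 1993.

G. Puy, M. Davies, R. Gribonval. Recipes for stable linear embeddings from Hilbert spaces to $\mathbb R^m$. *IEEE Trans. Inf. Theory*, 2017.

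G. Schechtman. A remark concerning the dependence on $\epsilon$ in Dvoretzky's theorem. *Geometric Aspects of Functional Analysis*, 1989.

I. Selesnick. Sparse regularization via convex analysis. *IEEE Trans. Signal Process.*, 2017.

Y. Shtarkov. Universal sequential coding of single messages. *Probl. Inf. Transm.*, 1987.

M. Struwe. *Variational Methods*, 4th ed. Springer, 2008.

Y. Traonmilin, R. Gribonval, S. Vaiter. A theory of optimal convex regularization for low-dimensional recovery. *Inf. Inference*, 2024.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

J. Wendel. A problem in geometric probability. *Math. Scand.*, 1962.

## A Proof of Theorem 3

In Appendices A and B, the constants $C,c$ do not depend on $\Lambda$, on $C_0$, or on the parameter $\theta$ introduced later. Define
$$r_\omega(v)=\inf_p\{\|v-p\|_*+d_\omega(p)\},\qquad R(v)=\mathbb E_\omega r_\omega(v)+\sigma\delta(v).$$
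Each $r_\omega$ is $1$-Lipschitz for $\|\cdot\|_*$. Also $r_\omega\le\delta$ and $\sigma\delta\le R\le2\delta$.

**Lemma 1.** If $a>0$ and $a\ge\max\{d_\omega(p),d_{\omega'}(p'),|p-p'|/Q\}$, then $p-p'\in a\mathcal N_3+(5a/n)B$. Consequently, for all $p,p',\omega,\omega'$,
$$\|p-p'\|_K\le3\big(|p-p'|+d_\omega(p)+d_{\omega'}(p')\big)\le C\big(\|p-p'\|_*+d_\omega(p)+d_{\omega'}(p')\big).\tag{9}$$

*Proof.* Choose $j$ with $Q^j\le a<Q^{j+1}$, and put $z=c^\omega_j(p)$ and $z'=c_j^{\omega'}(p')$. By (3), both $p-z$ and $p'-z'$ are within $2a/n$ of $\mathcal C$. Moreover,
$$|p-z|\le\delta(p)+\sqrt n\,Q^{j+4}\le Q^5a,$$
and likewise for $p'$. Since $z-z'\in\mathcal C=-\mathcal C$, the vector $p-p'$ is within $4a/n$ of a sum of three points of $\mathcal C\cap aQ^6B$. Rounding them to $a\mathcal N$ proves the first claim.

Now take $a=|p-p'|+d_\omega(p)+d_{\omega'}(p')$, which we may assume positive. Then $p-p'=aq+h$ with $q\in\mathcal N_3$, $|q|\le2$ and $|h|\le5a/n$. Thus $\|q\|_K\le2$ and $\|h\|_K\le a$, which gives the first inequality in (9). The second follows from the first and $|p-p'|^2\le\|p-p'\|_K\|p-p'\|_*$. ∎

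**Lemma 2.** For all $\omega$, $v$, $p$, $\rho\in2^{\mathbb Z}$ and $\zeta\in[2,3]$,
$$\|\nabla\bar\phi^\omega_\rho(v)-p\|_K\le C(\|v-p\|_*+d_\omega(p)+\rho),\tag{10}$$
$$c\rho\,r_\omega(v)-C\rho^2\le\bar\phi^\omega_\rho(v)-\phi^\omega_0(v)\le C\rho\,(r_\omega(v)+\rho),\tag{11}$$
$$\Delta\mathsf P_{\zeta\rho^2/H}\phi^\omega_\rho(v)\le CH(1+r_\omega(v)/\rho).\tag{12}$$

*Proof.* We drop $\omega$ and first treat the unsmoothed functions, allowing $\rho=0$.

*Near-minimizers.* Fix $v',p_0$ and $a>\|v'-p_0\|_*+d(p_0)+\rho$. Suppose that $(p,k)$ comes within $a^2$ of the infimum in (4), and put $h=p+\rho k-p_0$. Comparison with $(p_0,0)$ gives
$$\tfrac14|h|^2+d(p)^2\le\tfrac12a\|h\|_K+a\,d(p)+2a^2.$$
By (9), $\|h\|_K\le3|h|+3d(p)+4a$. Hence
$$\|h\|_K+d(p)\le Ca.\tag{13}$$
The condition on $a$ is open in $v'$. So, near $v'$, the function $\psi$ is a supremum of affine functions with slopes in $\frac12(p_0+CaK)$. It follows that
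$$\|x-p_0\|_K\le C(\|v'-p_0\|_*+d(p_0)+\rho)\qquad\text{for }x\in2\partial\psi(v').\tag{14}$$

*Gradient.* Let $x=\nabla\phi_\rho(v)$, $v'=2v-x$, $x_0\in2\partial\psi(p)$ and $a=\|v-p\|_*+d(p)+\rho$. We have
$$v'-p=2(v-p)-(x_0-p)-(x-x_0).$$
By (5) and (14), $\|x_0-p\|_K\le Ca$ and $\|x-x_0\|_K\le C(a+|x-x_0|)$. Monotonicity of $\partial\psi$ gives $\langle x-x_0,v'-p\rangle\ge0$, so $|x-x_0|^2\le Ca\|x-x_0\|_K$. These inequalities imply $\|x-p\|_K\le Ca$, which is (10) for $\phi_\rho$.

*Value.* Take a near-minimizer $p$ for $e_0(v')$, and choose $k\in K$ with $\langle v'-p,k\rangle=\|v'-p\|_*$. This gives the left inequality in
$$\tfrac12\rho\,r(v')-\tfrac14\rho^2\le e_0(v')-e_\rho(v')\le C\rho\,(r(v')+\rho).$$
For the right inequality, use a near-minimizer for $e_\rho(v')$ as a competitor in $e_0(v')$ and apply (13).

Let $v'_\rho$ and $v'_0$ be optimal in the definitions of $\phi_\rho(v)$ and $\phi_0(v)$. Then
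$$(e_0-e_\rho)(v'_\rho)\le\phi_\rho(v)-\phi_0(v)\le(e_0-e_\rho)(v'_0).$$
Since $v'_\rho-v=\frac12(v'_\rho-\nabla\phi_\rho(v))$, (14) gives $r(v)\le C(r(v'_\rho)+\rho)$. Since $v'_0-v=v-\nabla\phi_0(v)$, the gradient bound gives $r(v'_0)\le Cr(v)$. This proves (11) for $\phi_\rho$.

*Smoothing.* Put $t=\zeta\rho^2/H$. Averaging the gradient bound and using (2) proves (10). Gaussian integration by parts gives
$$t\,\Delta\mathsf P_t\phi_\rho(v)=\mathbb E\big\langle\sqrt t\,\xi,\ \nabla\phi_\rho(v+\sqrt t\,\xi)-p\big\rangle.$$
After optimizing over $p$, the gradient bound and (2) show that this is at most $C\rho(r(v)+\rho)$, which is (12). By convexity, $\mathsf P_t\phi_\rho(v)-\phi_\rho(v)$ lies between $0$ and the same expectation. This proves (11). ∎

Call $\rho$ *active* at $v$ if its term in (6) is positive. Put $K_\Lambda=B\cap\Lambda K$. This set contains both $K$ and $\sigma B$.

**Lemma 3.** For a large absolute constant $C_1$, the function $\Psi$ is well defined, is $C^2$ off $T$, and satisfies
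$$cR(v)^2\le\tfrac12|v|^2-\Psi(v)\le\delta(v)^2.\tag{15}$$
At $v\notin T$, every active scale satisfies $cR\le\rho\le CR$. Moreover, for all $\omega$ and $p$,
$$\nabla\Theta(v)-p\in C\big(\|v-p\|_*+d_\omega(p)+R\big)K_\Lambda,\tag{16}$$
$$\sigma^2I\preceq\nabla^2\Theta(v)\preceq\sum_\rho\pi_\rho\,\mathbb E_\omega\nabla^2\bar\phi^\omega_\rho(v)+C\sum_\rho\beta_\rho\beta_\rho^\top+C\sigma^2I.\tag{17}$$
The sums run over the active scales, $\pi$ is a probability vector, and $\beta_\rho\in K_\Lambda$.

*Proof.* Put $\Psi_0=\mathbb E_\omega\phi^\omega_0-\sigma^2E$. From (4), $\frac15r_\omega^2\le\frac12|v|^2-\phi^\omega_0\le\frac12\delta^2$. Hence
$$R^2/9\le\tfrac12|v|^2-\Psi_0\le\delta^2.$$
Also $|E_\rho-\sigma^2E|\le\rho^2/2$. For large $C_1$, (11) therefore gives
$$c\rho R-2C_1\rho^2\le\Psi_\rho-\Psi_0\le C\rho R-\tfrac12C_1\rho^2,\tag{18}$$
with $c,C$ independent of $C_1$.

Regard the sum in (6) as a function of the unknown value $\Psi(v)$. By (18), it is locally finite on $(\Psi_0(v),\infty)$. It is continuous there, and strictly decreasing while positive. So (6) has a unique root, which lies between $\sup_\rho(\Psi_\rho-\rho^2)$ and $\sup_\rho\Psi_\rho$. Thus
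$$cR^2/C_1\le\Psi-\Psi_0\le CR^2/C_1.$$
Fixing $C_1$ large gives (15). By (18), active scales are comparable to $R$, so there are at most $C$ of them. The implicit function theorem shows that $\Psi$ is $C^2$ off $T$.

Put $t_\rho=(\Psi_\rho-\Psi)_+/\rho^2$, and let $\pi_\rho$ be proportional to $t_\rho^2/\rho^2$. Differentiating (6) twice gives $\nabla\Psi=\sum\pi_\rho\nabla\Psi_\rho$ and
$$\nabla^2\Psi=\sum\pi_\rho\nabla^2\Psi_\rho+\frac{2\sum t_\rho\rho^{-4}(\nabla\Psi_\rho-\nabla\Psi)(\nabla\Psi_\rho-\nabla\Psi)^\top}{\sum t_\rho^2\rho^{-2}}.\tag{19}$$

Since $E_\rho\ge0$ and $\|\nabla^2E_\rho\|\le\sigma^2$, we have $|\nabla E_\rho|^2\le2\sigma^2E_\rho$. It follows that $\rho\sqrt{\rho^2+E_\rho}-E_\rho$ has Hessian of norm at most $2\sigma^2$. At active scales, its gradient lies in $C\sigma RB$.

For each $\omega'$ choose $p_{\omega'}$ with
$$\|v-p_{\omega'}\|_*+d_{\omega'}(p_{\omega'})\le r_{\omega'}(v)+R.\tag{20}$$
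Apply (10) at $p_{\omega'}$, compare $p_{\omega'}$ with $p$ by (9), and average over $\omega'$. This proves the inclusion (16) for each active $\nabla\Psi_\rho$, and hence for $\nabla\Psi$. Taking $p$ nearest to $v$ in $T$ gives $|v-\nabla\Psi|\le C\delta$. So
$$\nabla\Theta-\nabla\Psi=3\sigma^2(v-\nabla\Psi)\in C\sigma RB,$$
and (16) follows.

Finally, take $p=p_\omega$ for an $\omega$ with $r_\omega\le R$. This gives $\nabla\Psi_\rho-\nabla\Psi\in CRK_\Lambda$. Since $c\le\max_\rho t_\rho\le1$, (19) yields (17). ∎

*Proof of Theorem 3.* By (15), $\Theta$ is differentiable at each $z\in T$, with $\eta(z)=z$. Use (16) with $p=z$, together with the bounds $R\le2|v-z|$ and $R\le2\Lambda\|v-z\|_*$. This gives $|\eta(v)-z|\le C|v-z|$ and (8). In particular, $\eta$ is continuous.

By (17), $\sigma^2I\preceq\nabla^2\Theta\preceq CI$ off $T$. If a segment meets $T$, split it at its first and last points in $T$, both of which $\eta$ fixes. This shows that $\eta$ is $C$-Lipschitz and $\sigma^2$-strongly monotone on all of $\mathbb R^n$.

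Thus $\eta$ is a bi-Lipschitz homeomorphism that fixes $T$ pointwise. So $\nabla g=\eta^{-1}-\mathrm{id}$ is Lipschitz, and it is $C^1$ off $T$. On $T$ we have $g=0$. Finally, $g(x)\ge\frac12|x|^2-\Theta(x)\ge c\sigma^2\delta(x)^2$ by (15). ∎

## B Proof of Theorem 4

The first lemma shows that, up to negligible errors, only $e^{CH}$ potentials occur over all locations and scales. The use of shifted partitions follows the padding idea familiar from Lipschitz extension (Lee & Naor, 2005).

**Lemma 4.** There is a finite family $\mathcal F$ of convex functions with $2$-Lipschitz gradient, with $\log|\mathcal F|\le CH$, that has the following property. Let $\rho\in2^{\mathbb Z}$, $s=\rho/\sqrt H$ and $\delta(v)\le n\rho$. For all but $3n$ values of $\omega$, and every $p$ with $\|v-p\|_*+d_\omega(p)\le3n\rho$, there are $\phi\in\mathcal F$ and $o\in\mathbb R^n$ such that $\|o-p\|_K\le\rho+2d_\omega(p)$ and
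$$\Big\|\nabla^2\mathsf P_{\zeta s^2}\phi^\omega_\rho(v)-(\nabla^2\mathsf P_\zeta\phi)\Big(\frac{v-o}s\Big)\Big\|\le Cn^{-2}\qquad(2\le\zeta\le3).\tag{21}$$

*Proof.* For $q_{-1},q_0,q_1\in\mathcal N$ and a power of two $\kappa\in(1/Q,1]$, put
$$d^\circ(p')=\max_{i=-1,0,1}\min\big\{(n\operatorname{dist}(p',q_i+\mathcal C)-\kappa Q^i)_+,\ \kappa Q^{i+1}\big\}.$$
Let $\phi^\circ$ be given by (4) with $d=d^\circ$ and scale $1$. Let $\mathcal F$ consist of all functions $H\phi^\circ(q+\cdot/\sqrt H)$ with $q\in2^l\mathcal N_3$ and $1\le2^l\le Q$. Then $\log|\mathcal F|\le CH$.

Let $z\in T$ be nearest to $v$, and choose $j$ with $Q^j\le\rho<Q^{j+1}$. Exclude those $\omega$ for which one of the grids $j-1,j,j+1$ cuts the ball $z+n^2\rho B$. In each coordinate, the walls of all shifts of such a grid are at least $Q^{j+2}$ apart. So at most $3n$ values are excluded.

For any other $\omega$, consider (3) on this ball.

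- Terms of index at least $j+2$ vanish, because $z$ belongs to each of their cones.
- Terms of index at most $j-2$, and the term $\delta/Q$, are at most $n^2\rho/Q$.
- The remaining three centers are constant and lie in $z+(\mathcal C\cap Q^6\rho B)$.

Round these three centers to $z+\rho\mathcal N$ and take $\kappa=Q^j/\rho$. We obtain a function $d'=\rho\,d^\circ((\cdot-z)/\rho)$ with $|d'-d_\omega|\le n^2\rho/Q$ on the ball. There $d_\omega\le n^3\rho$, so the two versions of $d^2-\rho d$ differ by at most $Cn^5\rho^2/Q\le Cn^{-2}s^2$.

Both penalties are at most $\rho$ at $z$, so for both of them $-\rho^2/4\le e_\rho(v')\le\frac14|v'-z|^2$. Hence, when (4) is evaluated at a point of $z+2n\rho B$, its two optimizations involve only points within $Cn\rho\le n^2\rho$ of $z$. The difference $D$ of the two potentials therefore satisfies $|D|\le Cn^{-2}s^2$ on $v+n\rho B$. As $D$ has $2$-Lipschitz gradient, also $|D(v+h)|\le C(s^2+|h|^2)$ for all $h$.

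For a unit vector $h$,
$$h^\top\nabla^2\mathsf P_{\zeta s^2}D(v)\,h=\frac1{\zeta s^2}\,\mathbb E\big[(\langle\xi,h\rangle^2-1)\,D(v+s\sqrt\zeta\,\xi)\big].$$
The argument of $D$ leaves $v+n\rho B$ with probability at most $e^{-cn^2}$. Cauchy–Schwarz thus bounds this expression by $Cn^{-2}$ in absolute value. Up to an affine function, the potential built from $d'$ is $\rho^2\phi^\circ((\cdot-z)/\rho)$.

It remains to choose the center. By (9), $|p-z|\le Cn\rho\le Q\rho$. Let $a$ be the least of $\rho,2\rho,4\rho,\dots,Q\rho$ with $a\ge d_\omega(p)$. Lemma 1 gives $q\in(a/\rho)\mathcal N_3$ such that $o=z+\rho q$ satisfies $\|o-p\|_K\le a\le\rho+2d_\omega(p)$. Now (21) holds with $\phi=H\phi^\circ(q+\cdot/\sqrt H)$. ∎

For the next two lemmas, fix $0<\theta\le1/2$ and assume that $\theta^2m\ge CH$ for a large constant $C$. Put
$$\mathcal T=n^{-2}\mathbb Z\cap[0,\theta^2],\qquad U_0=B\cap\theta\sqrt{m/H}\,K.$$
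For $\phi\in\mathcal F$ and $t\in\mathcal T$, write $\tau=t/\theta\le\theta$ and
$$M_{\phi,t}(v)=\int_2^3\nabla^2\mathsf P_{\zeta-\tau^2}\phi(v)\,d\zeta.$$
For $W\in\mathbb R^{m\times n}$, let $U(W)\subset\sqrt2B$ be the union of $U_0$ and all ellipsoids $\alpha^{-1}M^{1/2}B$, where
$$M=M_{\phi,t}(b+\tau W^\top u),\qquad\alpha^2=1+\frac{\operatorname{tr}M+\sqrt H\|b\|_K}{\theta^2m}.\tag{22}$$
The union runs over $\phi\in\mathcal F$, $t\in\mathcal T$, $b\in\mathbb R^n$ and unit vectors $u\in\mathbb R^m$.

**Lemma 5.** If $W$ has independent $N(0,1+\theta^2)$ entries, then $w(U(W))\le C\theta\sqrt m$ with probability at least $1-e^{-m}$.

The proof combines a PAC-Bayesian argument (see Oliveira, 2016), the envelope of Shtarkov (1987), and the increment estimate of Schechtman (1989).

*Proof.* Fix $\phi$ and $t$, and let $\gamma$ be a standard Gaussian vector independent of $W$. For almost every $v$, set
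$$\chi(v)=\Big(|\nabla^2\phi(v)^{1/2}\gamma|-\sqrt{\Delta\phi(v)}\Big)_+.$$
Gaussian concentration gives $\mathbb P_\gamma(\chi(v)>r)\le e^{-r^2/4}$, so $\mathbb E_\gamma e^{\chi(v)^2/8}\le2$.

Let $\mu_a$ denote the law, and also the density, of $(\zeta,\,a+\sqrt{\zeta-\tau^2}\,\xi)$, with $\zeta$ uniform on $[2,3]$. We view $\chi$ as a function of the second coordinate. The triangle inequality gives
$$|M_{\phi,t}(a)^{1/2}\gamma|\le\sqrt{\operatorname{tr}M_{\phi,t}(a)}+\|\chi\|_{L^2(\mu_a)}.\tag{23}$$
Put $\ell=7w(K)\le C\sqrt H$ and define
$$L_{\phi,t}(a)=\sup_{b,\nu}\Big\{\|\chi\|_{L^2(\nu)}-\sqrt{8\operatorname{KL}(\nu\|\mu_{a+b})}-\sqrt{8\ell\|b\|_K}\Big\}\ge0,$$
where $\nu$ ranges over probability measures of finite divergence. As a function of $a$, the divergence is a nonnegative quadratic with Hessian at most $I$. So $\sqrt{2\operatorname{KL}}$ is $1$-Lipschitz in $a$, and $L_{\phi,t}$ is $2$-Lipschitz.

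*Uniformity in $b$.* Let $\bar\mu_a=\sup_be^{-\ell\|b\|_K}\mu_{a+b}$ and $V=\{h:\|h\|_*\le\ell\}$. Since $\zeta-\tau^2\ge1$,
$$\int\bar\mu_a\le\mathbb E\exp\sup_b\Big\{\langle\xi,b\rangle-\tfrac12|b|^2-\ell\|b\|_K\Big\}\le\mathbb E\,e^{\operatorname{dist}(\xi,V)^2/2}.$$
Markov's inequality gives $\mathbb P(\xi\in V)\ge6/7>\mathbb P(N(0,1)\le1)$. By isoperimetry, $\mathbb P(\operatorname{dist}(\xi,V)>r)\le e^{-(r+1)^2/2}$. Hence $\int\bar\mu_a\le2$.

The Donsker–Varadhan inequality gives
$$\tfrac18\int\chi^2d\nu\le\operatorname{KL}(\nu\|\mu_{a+b})+\ell\|b\|_K+\log\int e^{\chi^2/8}\bar\mu_a.$$
The last integral is at least $1$, and its mean over $\gamma$ is at most $4$. Therefore the $2\theta$-Lipschitz function $L(a)=\max_{\phi,t}L_{\phi,t}(\tau a)$ satisfies, for every $a$,
$$\mathbb E_\gamma L(a)\le\sqrt{8\log(4|\mathcal F||\mathcal T|)}\le C\sqrt H.$$

*Uniformity in $u$.* For unit vectors $u,u'$, the vectors $W^\top(u+u')$ and $W^\top(u-u')$ are independent. Given $\gamma$ and the first of them, $L(W^\top u)-L(W^\top u')$ is an odd, $2\theta$-Lipschitz function of the second. It is therefore centered and subgaussian with parameter $C\theta|u-u'|$. Dudley's inequality on the sphere shows that
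$$Y(W)=\mathbb E_\gamma\sup_{|u|=1}L(W^\top u)$$
has mean at most $C\sqrt H+C\theta\sqrt m$. Since $Y$ is $2\theta$-Lipschitz in the Frobenius norm, $Y(W)\le C\theta\sqrt m$ with probability at least $1-e^{-m}$.

Finally, take $\nu=\mu_{b+\tau W^\top u}$ in the definition of $L_{\phi,t}(\tau W^\top u)$. With (23), this gives
$$\alpha^{-1}|M^{1/2}\gamma|\le C\theta\sqrt m+L(W^\top u)$$
for every ellipsoid in (22). As $w(U_0)\le C\theta\sqrt m$, we conclude that $w(U(W))\le C\theta\sqrt m+Y(W)$. ∎

The next lemma is a restricted isometry property for ellipsoids that may depend on $G$.

**Lemma 6.** With probability at least $1-e^{-\theta^2m/4}$, the following holds for every unit vector $u$ and every finite list of $\phi_l\in\mathcal F$, $t_l\in\mathcal T$, $b_l\in\mathbb R^n$ and $\pi_l\ge0$ with $\sum\pi_l\le1$. Put $v_l=b_l+t_lG^\top u$ and suppose that
$$\sum_l\pi_l\Big(\max_{2\le\zeta\le3}\Delta\mathsf P_\zeta\phi_l(v_l)+\sqrt H\|b_l\|_K\Big)\le\theta^2m.\tag{24}$$
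Let $J=\sum_l\pi_l\int_2^3\nabla^2\mathsf P_\zeta\phi_l(v_l)\,d\zeta$. Then
$$\big||Ah|^2-|h|^2\big|\le C\theta\qquad\text{for all }h\in J^{1/2}B+U_0.$$

*Proof. The event.* Let $\Xi_1,\Xi_2$ be independent copies of $G$. Put $W_i=\Xi_i+\theta G$ and $G_i=G-\theta\Xi_i$, and define
$$Z=\sup_{h_1\in U(W_1),\,h_2\in U(W_2)}\Big|\frac1m\langle G_1h_1,G_2h_2\rangle-\langle h_1,h_2\rangle\Big|.$$
The matrix $\tilde G=G-\theta\Xi_1-\theta\Xi_2$ is independent of $(W_1,W_2)$, and its entries have variance $1+2\theta^2$. Also, $\Xi_2$ is independent of $W_1$, and $\Xi_1$ is independent of $W_2$.

Apply Lemma 5. Then apply (G1) conditionally to $\tilde G$ on $U(W_1)\cup U(W_2)$, to $\Xi_2$ on $U(W_1)$, and to $\Xi_1$ on $U(W_2)$. Since $G_1=\tilde G+\theta\Xi_2$ and $G_2=\tilde G+\theta\Xi_1$, we obtain
$$\mathbb P(Z>C\theta)\le Ce^{-\theta^2m}.$$
A bound by operator norms gives $\mathbb EZ^4\le Cn^4$. By Cauchy–Schwarz and Markov's inequality,
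$$\mathbb E\big[(Z-C\theta)_+^2\mid G\big]\le n^{-4}\tag{25}$$
except with probability $Cn^6e^{-\theta^2m/2}\le e^{-\theta^2m/4}$.

Fix a matrix $G$ satisfying (25), and then fix any $u$ and any list as in the statement. From now on, expectations are conditional on $G$.

*Writing $h$ as an average.* Let $\tau_l=t_l/\theta$ and $M_l(\xi)=M_{\phi_l,t_l}(v_l+\tau_l\xi)$. Then $J=\sum\pi_l\,\mathbb EM_l(\xi)$. Write $h=h'+h''$ with $h'\in J^{1/2}B$ and $h''\in U_0$. With $J^+$ the pseudoinverse, put
$$k_l(\xi)=M_l(\xi)^{1/2}J^+h',\qquad h(\xi)=h''+\sum_l\pi_lM_l(\xi)^{1/2}k_l(\xi).$$
Then $\mathbb Eh(\xi)=h$ and $\sum\pi_l\mathbb E|k_l|^2\le1$.

Take $\xi_i=\Xi_i^\top u$. These are independent standard Gaussian vectors, and
$$v_l+\tau_l\xi_i=b_l+\tau_lW_i^\top u.$$
Hence $h(\xi_i)\in N_i\operatorname{conv}U(W_i)$, where $N_i=1+\sum\pi_l\alpha_l(\xi_i)|k_l(\xi_i)|$ and $\alpha_l$ is given by (22). By (24), $\sum\pi_l\mathbb E\alpha_l^2\le2$. Since $\operatorname{tr}M_l\le2n$, also $\sum\pi_l\alpha_l^2\le n$ pointwise. Therefore $\mathbb EN_i\le3$ and $\mathbb EN_i^2\le4n$. Independence and (25) now give
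$$\Big|\frac1m\big|\mathbb E\,G_1h(\xi_1)\big|^2-|h|^2\Big|\le\mathbb E[ZN_1N_2]\le C\theta+\frac4n\le C\theta.\tag{26}$$

*Removing the perturbation.* The matrix $(I-uu^\top)\Xi_1$ is centered and independent of $\xi_1$. Thus
$$\mathbb E\,G_1h(\xi_1)=Gh-\theta\beta u,\qquad\beta=\mathbb E\langle\xi,h(\xi)\rangle.$$
By Cauchy–Schwarz, $\beta^2\le\sum\pi_l\,\mathbb E[\xi^\top M_l(\xi)\xi]$. Put $D_l(\zeta)=\Delta\mathsf P_\zeta\phi_l(v_l)\ge0$. Two Gaussian integrations by parts and the heat equation give
$$\mathbb E[\xi^\top M_l(\xi)\xi]=\int_2^3\big(D_l(\zeta)+2\tau_l^2D_l'(\zeta)\big)\,d\zeta\le3\max_{[2,3]}D_l.$$
This step is the reason for averaging over $\zeta$ in the construction. By (24), $|\beta|\le2\theta\sqrt m$. Since $|h|\le3$, the claim follows from (26). ∎

*Proof of Theorem 4.* Work on the events of Lemma 6 and (G2). Let $x\notin T$ satisfy $\nabla g(x)\in\operatorname{range}(A^\top)$, and put $v=\eta^{-1}(x)$. Then $v\notin T$, and
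$$v-x=\nabla g(x)=a\,G^\top u$$
for some $a\ge0$ and some unit vector $u$. Since $|v-x|\le C\delta(v)$, we have $a\le C\delta(v)/\sqrt n$.

An active scale satisfies $\rho\ge c\sigma\delta(v)$. So $\delta(v)\le n\rho$, and $s=\rho/\sqrt H$ satisfies $a/s\le C/\Lambda$. Choose $\Lambda=C/\theta^2$, so that $a/s\le\theta^2$.

For each active $\rho$ and each $\omega$ not excluded by Lemma 4, apply that lemma with the point $p_\omega$ from (20). Index these pairs by $l$, and give them the weights $\pi_l=\pi_\rho/Q$. Round $a/s$ down to $t_l\in\mathcal T$, and define $b_l$ by
$$\frac{v-o}s=b_l+t_lG^\top u.$$
Then $b_l$ differs from $(x-o)/s$ by a vector of length at most $2n^{-3/2}$. By (16), $\|x-o\|_K\le C\Lambda(r_\omega+R)$. Together with (12) and (21), this bounds the bracket in (24) by $C\Lambda H(1+r_\omega/R)$. Since $\mathbb E_\omega r_\omega\le R$, condition (24) holds once $C_0$ is large. For large $C_0$ we also have $K_\Lambda\subset U_0$.

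Put $S=\nabla^2\Theta(v)$. The excluded values of $\omega$ contribute at most $(6n/Q)I$ to (17). By (21),
$$S\preceq J+C\sum_\rho\beta_\rho\beta_\rho^\top+C\sigma^2I.$$
Comparing support functions gives $S^{1/2}B\subset C(J^{1/2}B+U_0)$. Lemma 6 and homogeneity now yield
$$I-A^\top A\preceq C\theta\,S^{-1}.$$
This constant $C$ does not depend on $\theta$ or $\Lambda$. Fix $\theta$ with $C\theta\le1/2$, then $\Lambda$, and then $C_0$. Since $\nabla^2g(x)=S^{-1}-I$ and $S\preceq CI$,
$$A^\top A+\nabla^2g(x)\succeq\tfrac12S^{-1}\succeq cI.\qquad∎$$

## C Proof of Theorem 2

The properties of $g$ were proved in Theorem 3. Let $C_2\ge1$ be the constant in (8), which is now absolute. By (G1), for large $C_0$ we may add to the events of Theorem 4 and (G2) the bound
$$|\langle Ah,Ah'\rangle-\langle h,h'\rangle|\le\frac{\|h\|_K\|h'\|_K}{2C_2}\qquad(h,h'\in\mathbb R^n).\tag{27}$$
In particular, $|Ah|\le2\|h\|_K$.

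*Coercivity.* Let $z\in T$. Integrating (8) gives
$$\Theta(z+k)\le\tfrac12|z|^2+\langle z,k\rangle+\tfrac12C_2\|k\|_*^2.$$
Taking conjugates gives $g(z+h)\ge\|h\|_K^2/(2C_2)-\frac12|h|^2$. With (27) and $\nabla^2f\succeq I$, we obtain
$$F(z+h)\ge F(z)-2\,|\nabla f(Az-y)|\,\|h\|_K+\frac{\|h\|_K^2}{4C_2}.\tag{28}$$
So $F$ is coercive and has a global minimizer.

*Uniqueness.* Let $x$ be a critical point of $F$. If $x\notin T$, Theorem 4 gives $\nabla^2F(x)\succeq cI$. If $x\in T$, then $\nabla g(x)=0$. Since $A^\top$ is injective, $\nabla f(Ax-y)=0$, and (28) shows that $x$ is a strict minimizer. Every critical point is therefore a strict local minimizer, and Theorem 1 shows that there is only one. This proves statement 1.

For statement 2, note that $g$ agrees on $\{Ax=y\}$ with the objective $F$ for $f=\frac12|\cdot|^2$, so it is coercive there. A critical point of the restriction has $\nabla g(x)\in\operatorname{range}(A^\top)$. It is a strict local minimizer, by Theorem 4 if $x\notin T$ and by (28) otherwise. Theorem 1 applies again.

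*Stability.* Let $x=\hat x(y)$ and $v=x+A^\top(y-Ax)$, so that $x=\eta(v)$. For $z\in T$,
$$v-z=(I-A^\top A)(x-z)+A^\top(y-Az).$$
By (8) and (27), $\|x-z\|_K\le\frac12\|x-z\|_K+2C_2|y-Az|$. Hence
$$|\hat x(y)-z|\le4C_2|y-Az|.\tag{29}$$
This gives $\hat x(Az)=z$. It also gives the Lipschitz bound whenever the segment $[y,y']$ meets $AT$.

If $y\notin AT$, then $\hat x(y)\notin T$. The Hessian of $F$ at this point is at least $cI$ and at least $A^\top A-I$, so it is at least $c'(I+A^\top A)$. By the implicit function theorem and uniqueness, $\hat x$ is $C^1$ near $y$, with derivative $(\nabla^2F)^{-1}A^\top$ of norm at most $C$. Integrating along segments that avoid $AT$ completes the proof. ∎

## D Proofs of the Corollaries and Theorem 5

*Proof of Corollary 1.* In the first case, the secants lie in $N^2$ linear subspaces of dimension at most $2k+1$. The unit sphere of each is covered by $(3n^{60})^{2k+1}$ balls of radius $n^{-60}$.

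In the second case, a difference $h$ of two points of the image is a polynomial in $2k$ variables. The signs of
$$h_i\quad\text{and}\quad h_i^2-t^2|h|^2,\qquad1\le i\le n,\quad t\in n^{-61}\mathbb Z\cap[0,1],$$
determine $h/|h|$ up to an error of $n^{-60}$. A list of $M$ polynomials of degree at most $2q$ in $2k$ variables has at most $(CqM)^{2k}$ sign patterns (Pollack & Roy, 1993). This gives the bound for the image. The same closed balls cover the secants of its closure, and passing to a subset only removes secants. ∎

*Proof of Corollary 2.* Gradient descent decreases $F$ by at least a fixed multiple of $|\nabla F|^2$ at each step. Since $F$ is coercive, the iterates are bounded and their accumulation points are critical. Theorem 1 of Li & Lin (2015) gives the same two conclusions for their method, for any coercive sum of a function with Lipschitz gradient and a proper lower semicontinuous function. As $F$ has only one critical point, both sequences converge to it. ∎

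*Proof of Theorem 5.* A difference of two points of $T$ has entries $\epsilon_i2^{1-i}$ with $\epsilon_i\in\{0,\pm1\}$. Its direction is determined up to $n^{-60}$ by the position of its first nonzero digit and by $O(\log n)$ digits from that position on. This gives $n^{O(1)}$ possibilities.

Let $z$ maximize $g_0$ on $T$. By convexity, $g_0\le g_0(z)$ on the box $\operatorname{conv}T$. Let $a_i$ be the columns of $A$. Wendel (1962) shows that the convex hull of the vectors $\operatorname{sign}(z_i)a_i$ misses the origin with probability
$$2^{1-n}\sum_{i=0}^{m-1}\binom{n-1}{i},$$
which is at most $1/2$ for $m\le n/2$. Otherwise there is a nonzero $h\in\ker A$ with $h_iz_i\le0$ for all $i$. For small $t>0$, the point $z+th$ lies in the box. It has the same measurements as $z$ and no larger value of $g_0$. ∎
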